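# Truthful Interval Signalling: Three Periods of Recall Suffice in Generic Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Mareček, Shorten and Yu [Int. J. Control 89(10), 2016], a central authority broadcasts one interval per resource, and each agent weighs the endpoints according to its attitude to risk. The broadcast is truthful with recall $r$ if each interval lies within the range of that resource's last $r$ costs. We consider any network, a continuum of agents with an atomless distribution of attitudes, and continuously differentiable costs satisfying a regularity condition that is generic for smooth costs. We prove that an authority who knows the model can drive the congestion to a Wardrop equilibrium, from every initial history, with $r=3$. The costs need not be monotone or separable, and may be arbitrarily steep. If they are separable and strictly increasing, $r=2$ suffices. Both values are the least possible. For the latter class, we also determine the best long-run social cost that can be guaranteed, to within $O(1/r)$.

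## 1 Introduction

A public report on congestion changes the congestion it describes. When all drivers learn that one road was faster yesterday, they all take it today, and the traffic flaps between the roads. Mareček, Shorten and Yu [1] proposed to break this synchrony with deterministic intervals that are consistent with recent observations. Optimists and pessimists read an interval differently, so a single broadcast can split the population. Their convergence theorem concerns one such scheme, with unbounded recall and costs of small slope. They asked how to reason about an authority that optimises its intervals subject to being truthful.

Two parallel roads illustrate the difficulty. If one has recently taken 10 to 20 minutes and the other 12 to 18, the authority can split the traffic as it pleases. This freedom exists only because the costs have fluctuated, and it shrinks as the traffic settles. A road that has been empty throughout the window has a single cost, which must be reported exactly. Each signal therefore has to move the traffic and also produce the observations that justify the next signal.

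In this paper, we show that both can be done on any network. Our standing assumptions are a continuum of agents, an atomless distribution of attitudes, regular costs, and an authority that knows the model. We call costs *standard* if they are separable and strictly increasing. The results are:

- **Convergence.** Recall three suffices for convergence to an equilibrium from every initial history. Recall two suffices for standard costs.
- **Sharpness.** Neither value can be lowered, and regularity cannot simply be dropped.
- **Robustness.** For standard costs, an approximate version tolerates small fluctuations of the population. Another needs no knowledge of the model.
- **Efficiency.** For standard costs, we find the best long-run social cost that can be guaranteed, up to $O(1/r)$. If a social optimum uses only routes that are cheapest at equilibrium, recall $r\ge3$ divides the excess cost of the equilibrium by at least $r$.

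Section 2 describes the model. Section 3 proves the main theorem, and Section 4 treats the social cost. Sections 5 and 6 discuss related and future work. The counterexamples are in Appendix A.

## 2 Model

We use the network version of the model in [1, Sections 2 and 4], with a continuum of agents.

### 2.1 Actions and their Costs

There are $M$ resources and finitely many classes of agents. Class $k$ has mass $d_k>0$, where $\sum_k d_k=1$, and a non-empty set of routes $P_k\subseteq\{0,1\}^M$. The *congestion profile* $x_t$ lists the loads at time $t$. It lies in the polytope
$$X=\sum_k d_k\operatorname{conv}P_k\subseteq[0,1]^M .$$

The cost vector is $c(x_t)\in\mathbb R^M$, where $c$ is continuously differentiable near $[0,1]^M$, with Jacobian $c'$. The cost of route $p$ is $\langle c(x_t),p\rangle$. Costs are *standard* if each $c_m$ is a strictly increasing function of $x_m$ alone.

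For $\lambda\in\mathbb R^M$, the face
$$F(\lambda)=\arg\min_{x\in X}\langle\lambda,x\rangle$$
consists of the profiles in which everybody takes a route that is cheapest under $\lambda$. A profile $x^*$ is a (Wardrop) *equilibrium* if $x^*\in F(c(x^*))$. For standard costs, it is unique.

We write $L(A)$ for the span of $A-A$, and $\mathbb R^T$ for the vectors vanishing outside a set $T$ of resources. We repeatedly use the following fact about polytopes. For all $\lambda'$ close enough to $\lambda$,
$$F(\lambda')\subseteq F(\lambda),\quad\text{with equality if }\lambda'\perp L(F(\lambda)). \tag{1}$$

### 2.2 Signalling Schemes

A *signal* is a pair $s=(\underline u,\overline u)$ of vectors in $\mathbb R^M$ with $\underline u\le\overline u$. It is *scalar* if $\underline u=\overline u$. It lies in a box if both vectors do. For a collection $S$ of profiles, let $B(S)$ be the smallest product of closed intervals containing $c(S)$.

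A *scheme* chooses $s_t$ deterministically from the past costs. Following [1], it is *$r$-subinterval* if
$$s_t\text{ lies in }B(x_{t-r},\dots,x_{t-1})\quad\text{for all }t\ge1 .$$
The *initial history* $x_{1-r},\dots,x_0\in X$ is arbitrary. Notice that $r$ limits what the authority may announce, but does not limit its memory.

### 2.3 Agent Population and Policies

An agent of type $\omega\in[0,1]$ takes a route minimising
$$\langle\omega\underline u+(1-\omega)\overline u,\;p\rangle ,$$
and ties are split evenly. In every class, the types follow a fixed atomless distribution $\mu$. We write $x(s)$ for the profile *induced* by $s$, so that $x_t=x(s_t)$.

A signal is *strict* if almost every agent has a unique minimiser. A box *offers* a face of $X$ if every point of that face is induced by a strict signal in the box.

Let $\Sigma$ be the set of profiles induced by scalar signals. It is finite, contains the vertices of $X$, and does not depend on $\mu$ or $c$. Let $\Gamma$ be the finite set of vectors $y$ such that each $y_m$ is the $m$-th coordinate of some point of $\Sigma$.

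## 3 A Stability Analysis

Consider the affine subspaces $G+\mathbb R^T$, where $G$ is the affine hull of a face of $X$ or a single point of $\Sigma$. Let $\mathcal A$ be the finite family of their non-empty intersections. It contains $\{y\}$ for every $y\in\Gamma$.

**Assumption 1 ("Regularity").** Whenever $A,A'\in\mathcal A$, $y\in A\cap[0,1]^M$ and $c(y)\perp L(A')$,
$$c'(y)L(A)+L(A')^\perp=\mathbb R^M .$$

In particular, in that situation,
$$\dim A\ge\dim A'. \tag{2}$$

The assumption is generic in the free-flow costs. If $c$ is $C^\infty$, then $c+\beta$ satisfies it for all $\beta\in\mathbb R^M$ outside a closed null set. To see this, let $\Pi$ be the orthogonal projection onto $L(A')$. The assumption fails for $(A,A')$ exactly when $-\Pi\beta$ is a critical value of $\Pi c|_A$ attained in $[0,1]^M$. These values form a compact set, which is null by Sard's theorem.

**Theorem 1 ("Global Convergence").** *Let $\mu$ be atomless and let Assumption 1 hold. Suppose that*

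*(a) $r\ge3$, or*

*(b) $r\ge2$ and the costs are standard.*

*Then there is an $r$-subinterval scheme under which $x_t$ converges to an equilibrium from every initial history.*

*More precisely, there is a time $T$ with the following property. For any positive sequence $(\varepsilon_t)$, the scheme can be chosen so that, from each initial history, $\|x_t-x^*\|\le\varepsilon_t$ for some equilibrium $x^*$ and all $t\ge T$. In case (a), $T=O(f^2)$, where $f$ is the number of faces of $X$.*

### 3.1 Splitting and Holding the Traffic

The first lemma shows that short intervals can resolve a tie in any desired way. It is a local relative of the theorems on tolls for heterogeneous users [5, 6] and of purification [7].

**Lemma 2.** *Let $\lambda$ lie in a box $B$, with $\lambda_m$ interior to the $m$-th side for all $m\in J$. Suppose that*
$$L(F(\lambda))\cap\mathbb R^{J^c}=\{0\}. \tag{3}$$
*Then $B$ offers $F(\lambda)$, through signals whose endpoints are arbitrarily close to $\lambda$ and equal to $\lambda$ outside $J$. Condition (3) holds whenever $\lambda$ agrees outside $J$ with $c(y)$ for some $y\in\Gamma$.*

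*Proof.* Let $F=F(\lambda)$ and $x\in F$. By (3), projection onto the coordinates in $J$ is injective on $\operatorname{aff}F$. Hence the smallest face containing $x$ is the set of minimisers over $F$ of $\langle v,\cdot\rangle$ for some $v\in\mathbb R^J$. This face is $F(\lambda+\varepsilon v)$ for small $\varepsilon>0$. We may therefore assume that $x\in\operatorname{relint}F$.

Let $P_k(\lambda)$ be the cheapest routes of class $k$ under $\lambda$. Distinct $p,q\in P_k(\lambda)$ differ on $J$, since $p-q\in L(F)$. Put $w_m=2^m$ on $J$ and $w_m=0$ elsewhere, so that $\langle w,p-q\rangle\ne0$. On the projection $V$ of $L(F)$ to $\mathbb R^J$, define
$$\varphi(v)=\sum_k d_k\int\min_{p\in P_k(\lambda)}\langle v+(1-\omega)w,p\rangle\,d\mu(\omega)-\langle v,x\rangle .$$

Two routes tie for at most one $\omega$. So the minimisers are almost surely unique, and they aggregate to a profile $\xi(v)\in F$. By dominated convergence, the gradient of $\varphi$ is the projection of $\xi(v)-x$ to $\mathbb R^J$. Moreover,
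$$\varphi(v)\le\min_{z\in F}\langle v,z-x\rangle+\text{const},$$
which tends to $-\infty$ as $\|v\|\to\infty$ in $V$. At a maximiser $v$, injectivity gives $\xi(v)=x$. For small $\varepsilon>0$, the signal $(\lambda+\varepsilon v,\ \lambda+\varepsilon(v+w))$ lies in $B$, is strict, and induces $x$.

For the last claim, take a vertex $o$ of $F$ and put $A'=\operatorname{aff}F\cap(o+\mathbb R^{J^c})$. The space $L(A')=L(F)\cap\mathbb R^{J^c}$ is orthogonal to $\lambda$, and hence to $c(y)$. Apply (2) with $A=\{y\}$. ∎

For an equilibrium $x^*$, write $F^*=F(c(x^*))$. Let $J_0$ be the set of $m$ such that $(c'(x^*)v)_m\ne0$ for some $v\in L(F^*)$. Call $v\in L(F^*)$ *good* if $(c'(x^*)v)_m\ne0$ for all $m\in J_0$. Almost every $v$ is good.

**Lemma 3.** *We have $x^*\in\operatorname{relint}F^*$. For every good $v$, there is $\delta>0$ such that, for all $\alpha,\beta\in(0,\delta]$, the profiles $x^*+\alpha v$ and $x^*-\beta v$ lie in $F^*$ and their box offers $F^*$.*

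*Proof.* Apply (2) to the affine hulls of the smallest face containing $x^*$ and of $F^*$. This gives the first claim.

Let $L=L(F^*)$. Assumption 1 with $A=A'=\operatorname{aff}F^*$ gives $\mathbb R^{J_0}+L^\perp=\mathbb R^M$, or equivalently $L\cap\mathbb R^{J_0^c}=\{0\}$.

By symmetry, assume $\alpha\le\beta$. Outside $J_0$, put
$$\lambda_m=c_m(x^*+\alpha v)=c_m(x^*)+o(\alpha).$$
Since $\mathbb R^{J_0}+L^\perp=\mathbb R^M$, we can choose $\lambda_m=c_m(x^*)+o(\alpha)$ on $J_0$ so that $\lambda\perp L$. Then $F(\lambda)=F^*$ by (1). On $J_0$, the box extends on both sides of $c_m(x^*)$ by at least a positive constant times $\alpha$. Lemma 2 applies with $J=J_0$. ∎

Say that $x^*$ is *captured* when the last two profiles are $x^*+\delta v$ and $x^*-\delta v$, with $v,\delta$ as in Lemma 3. From then on, recall two lets the authority alternate between the two sides of $x^*$ with any amplitudes in $(0,\delta]$. To prove Theorem 1, it remains to capture an equilibrium in bounded time.

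### 3.2 Three Periods for Arbitrary Costs

We use the Lefschetz fixed point theorem in the following form.

**Proposition 4** ([8, Theorem 2C.3]). *A continuous self-map $\psi$ of a compact polyhedron $U$ has a fixed point if*
$$\sum_i(-1)^i\operatorname{tr}\big(\psi_*\mid H_i(U;\mathbb Q)\big)\ne0.$$

If $U$ is non-empty and an iterate of $\psi$ is homotopic to a constant, then $\psi_*$ is nilpotent on reduced homology, and the sum equals $1$. This use of iterates is familiar from asymptotic fixed point theory [9]. Our homotopy resembles the tracing procedure [10].

*Proof of Theorem 1(a).* The authority keeps a flapping cycle alive in some periods and experiments in the others. We show that the profiles reachable by the experiments must include an equilibrium.

**(Step 1)** Broadcast the latest cost vector as a scalar signal, repeatedly. The first resulting profile lies in $\Sigma$. By (3) with $J=\emptyset$, the face $F(c(\sigma))$ is a vertex for every $\sigma\in\Sigma$. So within $f+1$ periods we reach a cycle of vertices $o_j$, $j\in\mathbb Z/\ell$, with $\ell\le f$ and $F(c(o_j))=\{o_{j+1}\}$.

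For a vertex $o$ and $x\in X$, we claim:

(i) For $0<\theta\le1$, the box $B(x,o)$ offers $F\big((1-\theta)c(x)+\theta c(o)\big)$.

(ii) The smallest face $E$ containing $x$ has a point $x'$ such that $B(x',o)$ offers $F(c(x))$.

Claim (i) is Lemma 2 with $y=o$. For (ii), let $\Pi$ project onto $L(F(c(x)))$. Then $\Pi c(x)=0$, and $\Pi c|_{\operatorname{aff}E}$ is a submersion at $x$ by Assumption 1. For small $\varepsilon>0$, there is thus $x'\in E$ near $x$ with $\Pi(c(x')+\varepsilon c(o))=0$. By (1), $F(c(x')+\varepsilon c(o))=F(c(x))$. Now use (i) with $\theta=\varepsilon/(1+\varepsilon)$.

**(Step 2)** For $S\subseteq X$, write $G(S)=\bigcup_{x\in S}F(c(x))$. Let $(U_j)$ be the smallest family of sets such that $o_{j-1}\in U_j$ and
$$F\big((1-\theta)c(x)+\theta c(o_j)\big)\subseteq U_{j+1}\qquad(x\in U_j,\ 0\le\theta\le1), \tag{4}$$
$$G(G(U_j))\subseteq U_{j+1}. \tag{5}$$
Each $U_j$ is a union of faces. We claim that, for every $x\in U_j$, the authority can make the history end in $(x,o_j)$. This holds for $x=o_{j-1}$, and we check that both rules preserve it.

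For (4), reach $(x,o_j)$ if $\theta>0$, and $(x',o_j)$ from (ii) if $\theta=0$. Induce any desired point of the offered face. Then broadcast $c(o_j)$, which induces $o_{j+1}$.

For (5), let $z\in F(c(x))$ and $w\in F(c(z))$. Take $x'$ and $z'$ from (ii), and note that $z'\in F(c(x))$. The sequence
$$x',\quad o_j,\quad z',\quad w,\quad o_{j+1}$$
can be realised. Its last signal is $c(o_j)$, which is still permitted because $r\ge3$.

There are at most $f\ell$ pairs of a face and an index $j$, and each rule takes at most three periods. So $O(f^2)$ periods suffice to reach any $(x,o_j)$ with $x\in U_j$.

**(Step 3)** Let $U=\bigcup_jU_j$, so that $G(U)\subseteq U$. By (4) and (5), the index advances by one under either one or two applications of $G$. Hence $G^{2\ell}(U_j)\subseteq U_{j+i}$ for every $i=\ell,\dots,2\ell$. These $i$ cover all residues modulo $\ell$, so
$$G^{2\ell}(U)\subseteq U_0 .$$

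For $\eta>0$, let $b_\eta(\lambda)$ minimise $\langle\lambda,x\rangle+\eta\|x\|^2/2$ over $X$. This map is continuous, and
$$b_\eta(\lambda)\in F(\lambda+\eta b_\eta(\lambda)).$$
For compact $\Lambda$ and small $\eta$, it follows that $b_\eta(\Lambda)\subseteq\bigcup_{\lambda\in\Lambda}F(\lambda)$. Indeed, for each face $E$ not contained in this union, the closed set $\{\lambda:E\subseteq F(\lambda)\}$ has positive distance from $\Lambda$.

Apply this to the sets $c(G^i(U))$, $0\le i\le2\ell$, and to the set of vectors in (4) with $j=0$. For small $\eta$, the map $\psi=b_\eta\circ c$ sends $U$ into $U$, and $\psi^{2\ell}(U)\subseteq U_0$. Furthermore,
$$(x,\theta)\mapsto b_\eta\big((1-\theta)c(\psi^{2\ell}(x))+\theta c(o_0)\big)$$
is a homotopy within $U$ from $\psi^{2\ell+1}$ to a constant.

By Proposition 4, $\psi$ has a fixed point $x_\eta\in U$, which satisfies $x_\eta\in F(c(x_\eta)+\eta x_\eta)$. Any limit point as $\eta\to0$ is an equilibrium $x^*\in U$.

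**(Step 4)** Choose $j$ with $x^*\in U_j$. By (ii) and Step 2, we can reach a pair $(x',o_j)$ whose box offers $F^*$. Both profiles remain in the window for the next two signals. Use these signals to induce $x^*+\delta v$ and $x^*-\delta v$, which captures $x^*$. ∎

### 3.3 Two Periods for Standard Costs

*Proof of Theorem 1(b).* We maximise a dual objective over all announcements that can be approached. A count of dimensions then shows that the maximiser is the equilibrium cost vector.

**(Step 1)** A *state* $(a,b)$ consists of the last two profiles, with $b$ the later. Broadcasting $c(x_0)$ twice leads to a state $(\sigma,\sigma)$ with $\sigma\in\Sigma$. As $\Sigma$ is finite, it suffices to capture the equilibrium from each such state.

Call $(a,b)$ *clean* if, whenever $a_m=b_m$, this value is the $m$-th coordinate of a point of $\Sigma$. Let $\mathcal R$ be the set of clean states reachable from $(\sigma,\sigma)$ by strict 2-subinterval signals, and let $\overline{\mathcal R}$ be its closure. Then
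$$(a,b)\in\mathcal R,\ \ \lambda\in\operatorname{relint}B(a,b),\ \ x\in F(\lambda)\quad\Longrightarrow\quad(b,x)\in\overline{\mathcal R}. \tag{6}$$
Indeed, cleanness and Lemma 2 show that $F(\lambda)$ is offered. A load that is constant on $F(\lambda)$ equals its value at a vertex. The other loads all differ from those of $b$ on a dense subset of $F(\lambda)$.

Consider the usual dual objective of traffic assignment [11],
$$D(\lambda)=\min_{x\in X}\langle\lambda,x\rangle-\sum_m\int_{c_m(0)}^{\lambda_m}c_m^{-1}(u)\,du ,$$
with each $c_m^{-1}$ extended continuously and increasingly to $\mathbb R$. Let $\bar\lambda$ maximise this concave function over the compact union of the boxes $B(a,b)$, $(a,b)\in\overline{\mathcal R}$. Put
$$y=c^{-1}(\bar\lambda),\qquad F=F(\bar\lambda),\qquad Q=F-y .$$
The superdifferential of $D$ at $\bar\lambda$ is $Q$.

**(Step 2)** From here on, we measure profiles relative to $y$. Call vectors $a,b$ *opposed* if $a_mb_m\le0$ for all $m$. Call $(a,b)$ *critical* if $a,b$ are opposed and $(y+a,y+b)\in\overline{\mathcal R}$. Critical pairs exist by the choice of $\bar\lambda$.

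For a critical pair, $\bar\lambda$ lies in $B=B(y+a,y+b)$. The normal cone of $B$ at $\bar\lambda$ consists of the vectors opposed to both $a$ and $b$. We claim:

**(C1)** Some $h\in Q$ is opposed to both $a$ and $b$.

**(C2)** For every $z\in Q$, there is $g\in Q$ such that $g-z$ is opposed to both $a$ and $b$, and $(y+b,y+g')\in\overline{\mathcal R}$ for all $g'$ in the smallest face of $Q$ containing $g$.

Claim (C1) is the optimality condition for $D$ on $B$.

For (C2), take states in $\mathcal R$ tending to $(y+a,y+b)$. In the relative interiors of their boxes, take closed boxes $B^n\to B$. Let $\lambda^n$ maximise
$$\min_{x\in X}\langle\lambda,x-y-z\rangle-\tfrac12\|\lambda-\bar\lambda\|^2$$
over $B^n$. Since $y+z\in F$, this function is zero at $\bar\lambda$ and negative elsewhere. Hence $\lambda^n\to\bar\lambda$. Optimality gives $x^n\in F(\lambda^n)$ with
$$\langle x^n-y-z-(\lambda^n-\bar\lambda),\ \lambda-\lambda^n\rangle\le0\qquad(\lambda\in B^n).$$
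Along a subsequence, $F(\lambda^n)$ is a fixed face of $F$, and $x^n$ tends to a point $y+g$ of that face. In the limit, $g-z$ lies in the normal cone of $B$ at $\bar\lambda$. The rest of (C2) follows from (6).

**(Step 3)** Taking $z=h$ in (C2) gives a critical pair $(b,g)$. Doing so twice gives a critical pair in $Q\times Q$. Among such pairs, maximise the size of $\{m:a_mb_m<0\}$, and fix a maximising set $J$.

A *$J$-pair* is a critical pair in $Q\times Q$ for which this set equals $J$. Write $S(b)=\{m\notin J:b_m\ne0\}$. For a $J$-pair $(a,b)$, the sets $S(a)$ and $S(b)$ are disjoint, and the following hold.

**(C3)** Let $z\in Q$ be opposed to $b$, with $z_mb_m<0$ on $J$, and take $g$ from (C2). Then $(b,g)$ is a $J$-pair, $g=z$ on $J$, and $g=z=0$ on $S(b)$.

Indeed, $g_mb_m\le z_mb_m\le0$ for all $m$. The maximality of $J$ forces equality throughout when $m\notin J$. On $J$, a vector opposed to both $a$ and $b$ vanishes, so $g=z$ there.

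**(C4)** If $z\in Q$ satisfies $z_mb_m\le0$ on $S(b)$, then $z=0$ on $S(b)$.

To see this, apply (C3) to $(1-\varepsilon)a+\varepsilon z$ with small $\varepsilon>0$.

**(Step 4)** Starting from any $J$-pair $(g_0,g_1)$, we construct $J$-pairs $(g_t,g_{t+1})$. Write $S_t=S(g_t)$.

Given $(g_{t-1},g_t)$, take $h$ from (C1); it vanishes on $J$. Apply (C3) to
$$z=(1-1/t)\,h+g_{t-1}/t$$
to obtain $g$. Let $F_{t+1}$ be the smallest face of $F$ containing $y+g$, and let
$$W=\{u\in L(F_{t+1}):u=0\text{ on }S_t\}.$$
Put $g_{t+1}=g+u$, where $u\in W$ and $\|u\|\le1/t$. We take $u$ so small that the signs on $J$ are preserved and $y+g_{t+1}\in\operatorname{relint}F_{t+1}$. By avoiding finitely many hyperplanes, we also make $g_{t+1}$ non-zero in every coordinate that does not vanish identically on $W$.

By (C2), $(g_t,g_{t+1})$ is a $J$-pair. By construction,
$$u\in L(F_{t+1}),\ \ u=0\text{ on }S_t\quad\Longrightarrow\quad u=0\text{ outside }J\cup S_{t+1}. \tag{7}$$

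On $J$, we have $|g_{t+1,m}|\le2/t$. On $S_{t-1}$, we have $\operatorname{sign}(g_{t-1,m})\,g_{t+1,m}\le2/t$, because $h$ and $g-z$ are opposed to $g_{t-1}$. It follows that the restriction of $g_{t+1}$ to $S_{t-1}$ tends to zero. Otherwise, along a subsequence with a fixed sign pattern of $g_{t-1}$, a limit of $g_{t+1}$ would contradict (C4).

Thus $g_t$ tends to zero outside $T_t=S_t\setminus S_{t-2}$. So the distance from $y$ to $\operatorname{aff}F_t+\mathbb R^{T_t}$ tends to zero. There are only finitely many such subspaces. Hence, for some $t_0$,
$$y\in A:=\bigcap_{t\ge t_0}\big(\operatorname{aff}F_t+\mathbb R^{T_t}\big)\in\mathcal A .$$
Since $c(y)\perp L(F)$, inequality (2) gives $\dim A\ge\dim F$.

**(Step 5)** We show that $L(A)\cap\mathbb R^{T_t}=\{0\}$ for all large $t$.

Suppose that $e\in L(A)$ is supported on $S_\tau$, where $\tau\ge t_0$. Write $e=u+e'$, with $u\in L(F_{\tau+2})$ and $e'$ supported on $S_{\tau+2}$. Both $S_\tau$ and $S_{\tau+2}$ are disjoint from $S_{\tau+1}$, so $u=0$ on $S_{\tau+1}$. By (7), $e$ vanishes outside $J\cup S_{\tau+2}$. It also vanishes on $J$, so it is supported on $S_{\tau+2}$.

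By induction, every $e\in L(A)\cap\mathbb R^{T_t}$ is supported on
$$T_t\cap S_{t+2}\cap S_{t+4}\cap\cdots .$$
A given resource belongs to this set for at most one $t$ of each parity. So the set is empty for large $t$, as required.

Since $L(A)\subseteq L(F_t)+\mathbb R^{T_t}$, we conclude that $\dim F\le\dim A\le\dim F_t$. Thus $F_t=F$ and $g_t\in\operatorname{relint}Q$ for all large $t$.

For small $\varepsilon>0$, the point $g_{t+1}+\varepsilon(g_{t+1}-g_t)$ then lies in $Q$ and equals $-\varepsilon g_t$ on $S_t$. By (C4), $S_t=\emptyset$. Consequently $g_t\to0$, so $y\in F$ is the equilibrium $x^*$, and $F=F^*$. Moreover, (7) gives $L(F^*)\subseteq\mathbb R^J$.

**(Step 6)** Fix a large $t$ and put $v=g_t\in L(F^*)$. This vector is non-zero throughout $J$ and $c'$ is diagonal, so $v$ is good.

Reach a state $(\hat a,\hat b)\in\mathcal R$ close to $(x^*+g_t,\ x^*+g_{t+1})$. Let $\lambda$ equal $c(x^*)$ on $J$ and $c(\hat b)$ elsewhere. Then $F(\lambda)=F^*$ by (1). Lemma 2 applies with this $\lambda$ and $J$, both to $B(\hat a,\hat b)$ and to $B(\hat b,x^*+\delta v)$. The authority can therefore induce $x^*+\delta v$ and then $x^*-\delta v$, which captures $x^*$. ∎

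Notice that $J$ turns out to be the set $J^*$ of resources whose load varies over $F^*$. By Lemma 2 with $\lambda=c(x^*)$, the box of two profiles $x^*+\alpha v$ and $x^*-\beta v$ in $F^*$ offers $F^*$ whenever $\alpha,\beta>0$ and $v$ is non-zero throughout $J^*$.

### 3.4 Changing Populations and Unknown Costs

**Corollary 5.** *Let the costs be standard and regular, let $\mu$ be atomless, and let $\varepsilon>0$.*

*(a) There are $\rho>0$, a time $T$ and a 2-subinterval scheme with the following property. Suppose that, in each period, the distribution function of types in each class is uniformly within $\rho$ of that of $\mu$. Then $\|x_t-x^*\|\le\varepsilon$ for all $t\ge T$, from every initial history. These distributions may be unobserved and finitely supported.*

*(b) For a fixed population $\mu$, there is a 2-subinterval scheme, depending only on $M$ and $\varepsilon$, with the following property. From some finite time on, every agent's route costs at most $M\varepsilon$ more than the cheapest route of its class.*

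*Proof.* The induced profile is continuous in the signal and the distribution functions at every strict signal for $\mu$. To see this, cover the closed null set of types with ties by finitely many open intervals of small total measure. On each remaining compact interval, the choices are constant and survive small changes of the signal.

A *plan* is a finite list of signals, each specified by the relative positions of its endpoints within the sides of the current box. Every plan can be executed truthfully.

From $(\sigma,\sigma)$, take a plan that captures $x^*$ with a small $\delta$ and then broadcasts $s,s',s,s'$. Here $s,s'$ are strict signals close to $c(x^*)$ that induce $x^*\pm\delta v$. By Lemma 2, we may take them interior to the box on $J^*$.

By continuity, small changes to the plan and the distributions cause small changes to all its signals and profiles. The last four profiles stay in $F^*$ by (1), so their loads outside $J^*$ do not change at all. Hence the last two signals still lie in the box of the last two profiles, with a margin on $J^*$.

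For (a), reach some $(\sigma,\sigma)$ by scalar signals, execute its plan, and alternate the last two signals for ever. All subsequent profiles lie in $F^*$ and near $x^*\pm\delta v$, so the signals remain permitted.

For (b), we use exhaustive search, as in universal adaptive control [12]. Enumerate the plans with rational entries. In each round, take the latest cost vector and broadcast it twice, reaching some $(\sigma,\sigma)$. Execute the first plan not yet tried from the observed vector $c(\sigma)$. Then test whether the last two signals lie in the current box and all its sides have length at most $\varepsilon$. If so, alternate these signals for ever, which leaves the box unchanged.

If the test never succeeded, some $\sigma$ would recur infinitely often. Every rational plan would then be tried from it, including one that passes. After success, the perceived and actual cost vectors lie in the same box, which gives the bound $M\varepsilon$. ∎

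## 4 The Social Cost

The authority can often do better than the equilibrium by giving up convergence. In this section, costs are standard. Let $C(x)=\langle c(x),x\rangle$ be the social cost, and let $\Delta=\max_XC-\min_XC$. The best long-run cost that recall $r$ can guarantee is
$$V_r=\sup_{\text{initial histories}}\ \inf_{r\text{-subinterval schemes}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TC(x_t).$$

Let $\mathcal V_0$ be the vertex set of $F^*$. Let $\mathcal V_{n+1}$ consist of the vertices of all faces $F(\lambda)$ with $\lambda\in B(\mathcal V_n)$. Since $c(x^*)\in B(\mathcal V_0)$, these sets increase, and they stabilise at some $\mathcal V_\infty$. Put
$$B_\infty=B(\mathcal V_\infty),\qquad C_\infty=\inf\{C(x(s)):s\text{ lies in }B_\infty\}.$$

**Theorem 6 ("The Price of Truthfulness").** *Let the costs be standard and regular, and let $\mu$ be atomless.*

*(a) For $r\ge4M$,*
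$$C_\infty\le V_r\le C_\infty+2M\Delta/r .$$

*(b) For $r\ge3$,*
$$V_r\le\Big(1-\frac1r\Big)\min_{F^*}C+\frac1r\,C(x^*).$$

*(c) If $C$ has a unique minimiser $x^\circ$ on $X$ and $x^\circ\ne x^*$, there is $\gamma>0$ such that $V_r\ge C(x^\circ)+\gamma/(r+1)$ for all $r$.*

In particular, if the minimiser in (c) lies in $F^*$, then $V_r-C(x^\circ)=\Theta(1/r)$.

*Proof.* (a) Under a signal in $B_\infty$, the choices of each type aggregate to a point of $\operatorname{conv}\mathcal V_\infty$. Averaging over $\mu$ gives $x(s)\in\operatorname{conv}\mathcal V_\infty$, so $c(x(s))\in B_\infty$. From the history that is constantly $x^*$, all signals therefore stay in $B_\infty$. This proves the lower bound.

For the upper bound, choose $\mathcal W_n\subseteq\mathcal V_n$ with $|\mathcal W_n|\le2M$ and $B(\mathcal W_n)=B(\mathcal V_n)$. The endpoints of the sides of this box are costs of vertex loads. By Lemma 2, the box offers $F(\lambda)$ for each of its points $\lambda$.

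Capture $x^*$, and then induce the members of $\mathcal W_0$ in turn. Once $\mathcal W_n$ has been played, it stays in the window long enough to play $\mathcal W_{n+1}$, because $r\ge4M$. We thus reach a set $\mathcal W$ of at most $2M$ vertices with $B(\mathcal W)=B_\infty$.

Now fix any signal $s$ in $B_\infty$. Repeat a block of $r$ periods that induces the members of $\mathcal W$ and then broadcasts $s$ in the remaining periods. Every window contains $\mathcal W$, so this is permitted. The average cost is at most $C(x(s))+2M\Delta/r$. Take the infimum over $s$.

(b) Choose $x\in F^*$ with $x_m\ne x^*_m$ on $J^*$; such points are dense in $F^*$. For small $\varepsilon>0$, let $x'=x^*-\varepsilon(x-x^*)\in F^*$. After capture, $F^*$ is offered for two more periods, since $r\ge3$. Use them to start the block $(x',x,\dots,x)$ of length $r$, and repeat this block. Every later window contains $x'$ and $x$, so it offers $F^*$. Let $\varepsilon\to0$ and let $x$ approach a minimiser on $F^*$.

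(c) We have $x^\circ\notin F(c(x^\circ))$. By (1), there is a small open cube about $x^\circ$, disjoint from $F(c(x^\circ))$, such that any window of profiles in the cube forces the next profile into $F(c(x^\circ))$. So at least one in every $r+1$ consecutive profiles lies outside the cube. There, $C\ge C(x^\circ)+\gamma$ for some $\gamma>0$ independent of $r$. ∎

### 4.1 The Parallel Instance

The basic setting of [1] has one class, and each route is a single resource. Call $m$ *dominated* if $c_m(0)>c_j(1)$ for some $j$. Under the assumptions of Theorem 6, *$C_\infty$ is then the minimum of $C$ over the profiles that use no dominated resource.*

To prove this, let $I$ be the set of resources used by the vertices in $\mathcal V_\infty$. A dominated resource is never chosen under a truthful signal, so none lies in $I$. If $|I|=1$, then $F^*$ is a vertex, all other resources are dominated, and the claim follows.

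Otherwise, the sides of $B_\infty$ are $[c_m(0),c_m(1)]$ on $I$ and $\{c_m(0)\}$ elsewhere. Let $\kappa=\min_{m\in I}c_m(1)$. At the upper corner of $B_\infty$, all cheapest resources belong to $I$. Thus $c_m(0)>\kappa$ outside $I$, and $I$ is exactly the undominated set. The vector equal to $\kappa$ on $I$ and to $c_m(0)$ elsewhere lies in $B_\infty$. Its face, which is offered, consists of all profiles supported on $I$.

## 5 Related Work

Within interval signalling, the closest work is [1], from which we take the policies and the subinterval constraint. Its predecessor [2] uses randomised signals. Epperlein and Mareček [4] treat exponential smoothing and Markovian populations, again under bounds on the slopes of the costs. In [3], the authority minimises the next period's social cost over subintervals, and the long-run behaviour is examined numerically. We are not aware of an earlier global convergence theorem or long-run optimality bound under this constraint with bounded recall.

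In transportation and control, the stability of day-to-day adjustment has been studied for prescribed learning rules [13, 14]. Fischer and Vöcking [15] obtain convergence under stale information by making agents switch cautiously. Garjani et al. [16] design stabilising signals for parallel roads with logit dynamics. Their signals have bounded slope, and credibility enters as a penalty. Our agents have no inertia, and truthfulness is imposed in every period.

Within economics and game theory, public signals in congestion games usually concern an unknown state of nature [17], whereas our model has no such state. Steering has also been studied with payments [18], and through smoothly calibrated forecasts [19]. The recall required by uncoupled dynamics is studied in [20, 21]. There, the designer chooses the players' rules. Here, the rules are fixed and greedy, and only the report is designed.

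## 6 Conclusion and Future Work

For regular costs and an atomless population, an informed authority can remove flapping with one truthful public broadcast per period. The recall needed in the worst case is exactly three, and exactly two for standard costs. For standard costs, longer recall brings the guaranteed social cost within $O(1/r)$ of the limit identified in Theorem 6.

These are existence results, and several questions remain. The number of faces in Theorem 1(a) can be exponential, and we give no explicit time bound for recall two or for the search in Corollary 5(b). Can polynomial recall give polynomial time for standard costs? How large a fluctuation of the population can be tolerated? What changes if the agents learn the scheme and respond to it strategically?

## Appendix A. An Analysis of Unavoidable Flapping

**Proposition 7.** *Let $\mu$ be atomless.*

*(a) If $x_t$ converges under an $r$-subinterval scheme, the limit is an equilibrium.*

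*(b) Under Assumption 1, if no equilibrium is a vertex of $X$, no scalar $r$-subinterval scheme gives convergence. In particular, $r=1$ does not suffice for standard regular costs.*

*(c) There are regular affine costs, non-decreasing in every load, and an initial history from which no 2-subinterval scheme gives convergence.*

*(d) There are standard costs, violating Assumption 1, for which no $r$-subinterval scheme gives convergence, for any $r$.*

*Proof.* (a) If $x_t\to x$, the boxes shrink to $c(x)$. By (1), $x_t\in F(c(x))$ for large $t$, so $x\in F(c(x))$.

(b) A limit would be an equilibrium $\sigma\in\Sigma$. By Lemma 2, $F(c(\sigma))$ is a single vertex, which is a contradiction. For $r=1$, all signals are scalar. Two parallel resources with costs $x_m+\beta_m$, for small generic $\beta$, provide an instance.

(c) The game is modelled on Jordan's cyclic example [22], and the proof counts sign changes, in the spirit of [23].

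Take three classes $k\in\mathbb Z/3$ of equal mass, each choosing between two resources of its own. Let $z_k$ be the share of class $k$ on its first resource. The two resources cost $z_{k-1}+\beta_k$ and $\tau_k+\beta_k$, respectively. Choose $\beta_k$ and $\tau_k\in(0,\frac12)$ so that Assumption 1 holds.

The only equilibrium is $z_k=\tau_{k+1}$ for all $k$. In any other, some share would be $0$ or $1$, and these values would then alternate around a cycle of odd length.

Let $h_k(t)=1$ if $z_k(t)>\tau_{k+1}$, and $h_k(t)=0$ otherwise. If $h_{k-1}=1$ at both $t-1$ and $t$, every permitted signal gives $z_k(t+1)=0$. If $h_{k-1}=0$ at both times, it gives $z_k(t+1)\in\{\frac12,1\}$. In all cases,
$$n_k:=1-h_k(t+1)\in\{h_{k-1}(t-1),\,h_{k-1}(t)\}.$$
Define
$$\nu(t)=\sum_k\Big(|h_k(t)-h_k(t-1)|+|h_{k-1}(t-1)+h_k(t)-1|\Big).$$
By the triangle inequality,
$$\begin{aligned}
\nu(t+1)&=\sum_k\Big(|h_{k-1}(t)-n_k|+|n_k+h_k(t)-1|\Big)\\
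&\le\sum_k\Big(|h_{k-1}(t)-n_k|+|n_k-h_{k-1}(t-1)|+|h_{k-1}(t-1)+h_k(t)-1|\Big)=\nu(t).
\end{aligned}$$

The constant history $z=(1,0,0)$ has $\nu=1$. From it, in every period, some $h_k$ is unchanged, and so $z_{k+1}\in\{0,\frac12,1\}$ in the following period. The profile thus stays at a positive distance from the equilibrium. By (a), it does not converge.

(d) Take two parallel resources with $c_1=x_1$ and $c_2=1+x_2$. The equilibrium is $(1,0)$. Every permitted signal induces $(1,0)$, unless both intervals equal $\{1\}$, in which case it induces $(\frac12,\frac12)$. After $r$ consecutive periods at $(1,0)$, the latter signal is forced. By (a), convergence is impossible. ∎
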